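# MULTIPLIER FUNCTIONS THAT MAKE THE GENERALIZED LAGRANGIAN OF A POLYNOMIAL PROBLEM A SUM OF SQUARES: SHARP DEGREE BOUNDS.

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Mårtensson proved that, at a nonsingular constrained minimum, the generalized Lagrangian $H=f+\mu^Tg+cg^Tg$ has a positive definite Hessian for large $c$. For polynomial data we strengthen this pointwise statement to an algebraic identity, and we determine the order of the degree that the identity requires.

Let the feasible set be compact, with linearly independent constraint gradients. If the global solution is unique and nonsingular, then a multiplier function of degree $O(\deg f+\sqrt\kappa)$ makes $H$ minus the optimal value a sum of squares of polynomials on the whole space. Here $\kappa$ is the ratio of the size of $f$ to its quadratic growth constant, and the implied constant depends only on $g$. A corresponding identity holds on a ball for every polynomial multiplier function and large $c$. Without second order assumptions, polynomial multipliers of degree $r$ give a sum of squares up to an additive constant $O(r^{-4})$. The exponents $1/2$ and $4$ are best possible on spheres in five or more variables.

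## TABLE OF CONTENTS

1. Introduction
2. Conditions for a minimum and for a sum of squares
3. Polynomial multiplier functions
4. Examples
5. Algorithms and computational aspects
6. References

## 1. INTRODUCTION.

We study the minimization of $f(u)$, $u\in R^n$, over the set $M=\{u: g(u)=0\}$, where $g$ has $m$ components. A solution is denoted by $u^*$, its Lagrange multiplier by $\lambda^*$, and its value by $f^*$.

Extending work of Hestenes [2], Mårtensson [1] introduced the generalized Lagrangian

$$H(u,c)=f(u)+\mu^T(u)g(u)+cg^T(u)g(u),$$

where the main requirement on the multiplier function is $\mu(u^*)=\lambda^*$. His main result [1, Theorems 2 and 3] concerns the single point $u^*$. For large $c$, the matrix $H_{uu}(u^*,c)$ is positive definite if the problem is nonsingular, and positive semidefinite if it is singular.

Later work follows two lines.

The first compares the minimizers of $H$ with those of the problem. For the least squares multiplier function of Fletcher [3], exactness on compact sets is treated in [4], the threshold for $c$ in [5], and approximate second order points in [6]. A related function that preserves local minimizers and Łojasiewicz exponents is given in [7].

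The second line is algebraic. In the nonsingular case, Mårtensson's conclusion says that the *quadratic Taylor polynomial* of

$$H(u,c)-f^*-\gamma|u-u^*|^2$$

is a sum of squares for some $\gamma>0$. For polynomial data one can ask for the same property of the function itself. Such an identity proves global optimality, and the search for it is the semidefinite program of Lasserre [8].

For compact $M$ and nonsingular solutions, an identity of this kind exists by results of Scheiderer [9], Marshall [10] and Nie [11]. Marshall also shows that degree bounds exist, but obtains no rate. The explicit rates known to us for such problems allow an additive error. In degree $r$ the error is $O(r^{-2})$ on the sphere [12], the ball, the simplex [13] and the cube [14]. Slower rates hold on general sets [15], for example $O(r^{-1})$ under a constraint qualification [16]. For nonsingular minima on the torus, Bach and Rudi [17] prove decay faster than any power of $r$. Cartis and Zhu [18] obtain exact identities of fixed degree, but only after adding a strong regularizing term to the objective.

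We prove the following for polynomial data.

- At a nonsingular solution, *every* polynomial multiplier function gives, for large $c$, an exact identity on a ball. Its degree grows at most like the square root of a condition number of $H$ (Theorem 2). This contains [1, Theorem 2].
- Suppose that $M$ is compact, that $g_u$ has full rank on $M$, and that the global solutions are nonsingular. Then a suitable multiplier function gives an exact identity on all of $R^n$ for all $c\ge0$, again with a square root bound on the degree (Theorems 3 and 4).
- Under the same assumptions on $g$, but with none on the solutions, the additive error is $O(r^{-4})$ (Theorem 3).
- Neither exponent can be improved when $n\ge5$. For singular problems an exact identity may not exist (Theorem 5).

Our constants depend on the dimension, in Theorems 3 and 4 also on $g$, and in Theorem 4 on the set of solutions. We do not compute them. The improvement on [12] is therefore in $r$ and not in $n$.

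The main tool is the decomposition of nonnegative functions due to Fefferman and Phong [19], which we prove in a weighted form. The idea of approximating smooth squares by polynomials is taken from [17], and the kernel argument of Lemma 4 is the one used in [12] and [14]. The lower bound combines a scaling argument in the manner of [20] and [21] with the local obstruction used in [22].

Section 2 contains the lemmas and Section 3 the main theorems. Lower bounds and inequality constraints are treated in Section 4, and the computation of $\mu$ in Section 5.

## 2. CONDITIONS FOR A MINIMUM AND FOR A SUM OF SQUARES.

Put $L(u,\lambda)=f(u)+\lambda^Tg(u)$. A feasible point $u^*$ with multiplier $\lambda^*$ is called *nonsingular* if $L_u(u^*,\lambda^*)=0$ and

$$y^TL_{uu}(u^*,\lambda^*)y>0\quad\text{for all } y\ne0 \text{ with } g_u(u^*)y=0 .$$

Let $B$ be the open unit ball and let $D_k=[-k,k]^n$. For a smooth scalar or vector function $h$, let $\|h\|_{k,X}$ be the supremum of the Euclidean lengths $|\partial_v^jh(u)|$ over $0\le j\le k$, $|v|=1$ and $u\in X$. We write $\|h\|_k$ when $X=D_3$. The letter $C$ denotes constants that may change from line to line.

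"Sum of squares" means a finite sum of squares of real polynomials, except in Lemma 5. Define

$$Q_k=\{\sigma_0+\sigma_1(1-|u|^2):\ \sigma_0,\sigma_1\text{ sums of squares},\ \deg\sigma_0\le k,\ \deg\sigma_1\le k-2\}.$$

These sets are convex cones, and $Q_kQ_l\subset Q_{k+l}$.

The first two lemmas are versions of standard exactness arguments [3], [4].

**Lemma 1**

Let $f,g,\mu$ be smooth. Let $u^*\in B$ be nonsingular and the only minimizer of $f$ on $M\cap D_3$, and let $\mu(u^*)=\lambda^*$. Then there is a $c_0$ such that

$$\gamma(c):=\inf_{u\in D_3,\ u\neq u^*}\frac{H(u,c)-f^*}{|u-u^*|^2}>0\qquad\text{for } c>c_0 .$$

Proof: The function $\gamma(c)$ is nondecreasing. If the lemma fails, there are points $u_k\in D_3$ with $t_k=|u_k-u^*|>0$ and $H(u_k,k)-f^*\le t_k^2/k$. Then $g(u_k)\to0$, and every cluster point is feasible with value at most $f^*$. Hence $u_k\to u^*$, and we may assume that $(u_k-u^*)/t_k\to y$.

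Since $H(\cdot,0)$ is stationary at $u^*$, we have $H(u_k,0)-f^*\ge-Ct_k^2$. Thus $|g(u_k)|^2\le Ct_k^2/k$, which gives $g_u(u^*)y=0$ and $(\mu(u_k)-\lambda^*)^Tg(u_k)=o(t_k^2)$. It follows that $L(u_k,\lambda^*)-f^*\le o(t_k^2)$. Therefore $y^TL_{uu}y\le0$, a contradiction. ∎

The next lemma uses the regularized multiplier function of [1, Example 3].

**Lemma 2**

Let $g$ be smooth, let $\emptyset\ne M\subset B$, and let $g_u$ have rank $m$ on $M$. There are constants $C_1$ and $C$, depending only on $g$, with the following property. For a smooth function $\varphi$ with $\min_M\varphi=0$, put

$$\mu_0=-(g_ug_u^T+g^Tg\,I_m)^{-1}g_u\varphi_u^T,\qquad \mu_1=\mu_0+C_1\|\varphi\|_3\,g,\qquad F=\varphi+\mu_1^Tg .$$

Then $F\ge0$ on $D_3$, and $\|\mu_1\|_6+\|F\|_6\le C\|\varphi\|_7$. At every minimizer of $\varphi$ on $M$, the function $\mu_1$ equals the Lagrange multiplier.

Proof: The inverted matrix is positive definite everywhere, so the last two claims follow from the formulas.

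Let $u\in D_3$ and let $v$ be a nearest point of $M$. Then $u-v$ is orthogonal to the kernel of $g_u(v)$, and

$$|u-v|\le C|g(u)|.$$

Near $M$ this follows from $g(u)=g_u(v)(u-v)+O(|u-v|^2)$ and the rank assumption. Away from $M$ it follows from compactness.

The gradient of $F_0=\varphi+\mu_0^Tg$ at $v$ is the orthogonal projection of $\varphi_u^T(v)$ on the kernel of $g_u(v)$. It is therefore orthogonal to $u-v$, and Taylor's formula gives

$$F_0(u)\ge\varphi(v)-C\|\varphi\|_3|u-v|^2\ge-C_1\|\varphi\|_3|g(u)|^2. \qquad ∎$$

**Lemma 3** (Jackson and Bernstein inequalities)

For each integer $N\ge1$ there is a linear operator $J_N$, acting componentwise, which maps smooth functions on $D_2$ to polynomials of degree at most $nN$ and satisfies

i) $|J_Nh-h|\le CN^{-k}\|h\|_{k,D_2}$ on $D_2$, for $k=2$ and $k=4$,

ii) $|\partial_i(J_Nh-h)|\le CN^{-4}\|h\|_{5,D_2}$ on $D_1$.

Moreover, every polynomial $e$ of degree at most $N$ satisfies

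iii) $|\partial_i\partial_je|\le CN^2\max_{D_2}|e|$ on $D_1$.

The constants depend only on $n$, and not on the number of components of $h$.

Proof: Substitute $u_i=2\cos\theta_i$. Let $\chi$ be smooth, even, supported in $(-1,1)$ and equal to $1$ near $0$. Let $J_N$ multiply the Fourier coefficient with index $l$ by $\prod_i\chi(l_i/N)$. The result is even in each $\theta_i$, so it is a polynomial in $u$.

This operator is convolution with $N^nK(N\theta)$, where $K$ is a Schwartz function on $R^n$ with integral $1$ and vanishing moments of all positive orders. Taylor's formula gives i). The operator commutes with differentiation in $\theta$, and $\arccos(u_i/2)$ is smooth on $D_1$, which gives ii). The same change of variables reduces iii) to Bernstein's inequality for trigonometric polynomials. ∎

**Lemma 4**

If $e$ is a polynomial of degree at most $N$, $N\geq1$, and $|e|\le\eta$ on $D_1$, then $2\eta+e\in Q_{CN}$, where $C$ depends only on $n$.

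Proof: Let $S(t)$ be the Jackson kernel, that is, the multiple of $(\sin(lt/2)/\sin(t/2))^4$ with integral $1$ over $[-\pi,\pi]$. It has degree less than $2l$, and $\int_{-\pi}^{\pi}|t|S(t)\,dt\le C/l$.

Let $T$ be convolution with $\prod_iS(\theta_i)$. It acts on the space of trigonometric polynomials that are even and of degree at most $N$ in each variable. By Bernstein's inequality, $\|T-I\|\le CN/l$ in the maximum norm on this space. Choose $l\le CN$ so that $\|T-I\|\le1/2$. Then $e(\cos\theta_1,\dots,\cos\theta_n)=Tw$ for some $w$ with $|w|\le2\eta$. Hence

$$2\eta+e(u)=\int_{[-\pi,\pi]^n}(2\eta+w(\phi))\prod_i k(u_i,\phi_i)\,d\phi,$$

where $k(\cos\theta,\phi)=\frac12(S(\theta-\phi)+S(\theta+\phi))$.

The polynomial $k(\cdot,\phi)$ is nonnegative on $[-1,1]$. By the Markov–Lukács theorem it equals $\sigma+\sigma'(1-u_i^2)$, with sums of squares of degrees at most $2l$ and $2l-2$. Since

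$$1-u_i^2=(1-|u|^2)+\sum_{j\ne i}u_j^2,$$

it belongs to $Q_{2l}$. The integrand thus lies in the finite-dimensional convex cone $Q_{2nl}$, and so does the integral. ∎

The last lemma follows the construction of [19], keeping track of the scale of each square.

**Lemma 5**

Let $F\ge0$ be smooth on $R^n$, with $\|F\|_{6,R^n}\le1$. There are countably many smooth functions $h_j$ and weights $0<\rho_j\le1$ such that, at every point,

$$F=\sum_jh_j^2,\qquad \sum_j\rho_j^{2|\alpha|-4}(\partial^\alpha h_j)^2\le C\quad\text{for }|\alpha|\le4. \tag{1}$$

The constant depends only on $n$.

Proof: We use induction on $n$. For $n=0$ take $\sqrt F$ with weight $1$. The induction step has three parts, and all constants in it depend only on $n$.

*Rescaling.* Put

$$\rho(x)=\max\{F(x)^{1/4},|F_{uu}(x)|^{1/2}\}\le1,\qquad\Omega=\{\rho>0\},$$

where the operator norm is used for the Hessian. Fix $x\in\Omega$ and let $G(y)=\rho(x)^{-4}F(x+\rho(x)y)$. Then $\max\{G(0),|G_{yy}(0)|\}=1$, and the directional derivatives of $G$ of orders $4$, $5$ and $6$ are everywhere bounded by $1$. For $|v|=1$, the inequalities $G(\pm tv)\ge0$ give

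$$\Big|t\,\partial_vG(0)+\frac{t^3}6\partial_v^3G(0)\Big|\le G(0)+\frac{t^2}2\partial_v^2G(0)+\frac{t^4}{24}. \tag{2}$$

Taking $t=1$ and $t=2$ bounds the derivatives of orders $1$ and $3$ at $0$. Thus all derivatives of $G$ up to order $6$ are bounded by $C$ on the unit ball. In particular, there is an $a>0$ such that

$$\tfrac12\rho(x)\le\rho(x')\le2\rho(x)\qquad\text{for }|x'-x|\le a\rho(x). \tag{3}$$

*Local decomposition.* We show that, after decreasing $a$, the function $G$ has a decomposition (1) on $|y|<a$. Let $b\in(0,1)$ be a small constant, fixed below.

If $G(0)\ge b$, then $G\ge b/2$ on a ball of fixed radius. There we use the single function $\sqrt G$ with weight $1$.

If $G(0)<b$, then $|G_{yy}(0)|=1$. By (2) with $t=2$, the number $-1$ is not an eigenvalue of $G_{yy}(0)$. After a rotation we may therefore assume that $\partial_n^2G(0)=1$. Write $y=(y',y_n)$, and choose $a_1\le1/2$ so that $\partial_n^2G\ge1/2$ for $|y'|,|y_n|\le a_1$.

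Nonnegativity and the bound on the Hessian give $|G_y(0)|\le C\sqrt b$. We can thus fix $b$ and $a_2\le a_1$ so that $|\partial_nG(y',0)|<a_1/2$ for $|y'|\le a_2$. For such $y'$, the equation $\partial_nG(y',X)=0$ has a unique solution $X(y')\in(-a_1,a_1)$. It is smooth, with derivatives up to order $5$ bounded by $C$. Taylor's formula gives

$$G(y)=G_1(y')+(y_n-X(y'))^2W(y),$$

where

$$G_1(y')=G(y',X(y')),\qquad W(y)=\int_0^1(1-t)\,\partial_n^2G\big(y',X+t(y_n-X)\big)\,dt\ge\tfrac14 .$$

The function $(y_n-X)\sqrt W$ has bounded derivatives up to order $4$, and we give it weight $1$. Since $\nabla G_1=(\nabla_{y'}G)(y',X(y'))$, the nonnegative function $G_1$ has bounded derivatives up to order $6$. Multiply it by the square of a fixed cutoff function that equals $1$ for $|y'|\le a_2/2$ and is supported in $|y'|<a_2$. The induction hypothesis, applied to a fixed multiple of the product, gives the remaining squares.

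*Patching.* Choose a maximal disjoint family among the balls with center $x\in\Omega$ and radius $a\rho(x)/10$. Call the centers $x_\nu$ and put $s_\nu=\rho(x_\nu)$. By (3), the concentric balls of radius $as_\nu/2$ cover $\Omega$. By (3) and comparison of volumes, each ball of radius $as_\nu$ meets at most $C$ of the others, and these have comparable radii.

Normalizing bump functions, we obtain smooth $\phi_\nu$, compactly supported in the balls of radius $as_\nu$, with

$$\sum_\nu\phi_\nu^2=1\ \text{ on }\Omega,\qquad|\partial^\alpha\phi_\nu|\le Cs_\nu^{-|\alpha|}\quad\text{for }|\alpha|\le4.$$

Let $k_{\nu i}$, with weights $r_{\nu i}\le1$, be the local decomposition at $x_\nu$. Put

$$h_{\nu i}(x)=s_\nu^2\,\phi_\nu(x)\,k_{\nu i}\big((x-x_\nu)/s_\nu\big),\qquad\rho_{\nu i}=s_\nu r_{\nu i}.$$

The squares add up to $F$. This also holds outside $\Omega$, where all terms vanish. Leibniz' rule and $r_{\nu i}\le1$ give

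$$\rho_{\nu i}^{2|\alpha|-4}(\partial^\alpha h_{\nu i})^2\le C\sum_{\beta\le\alpha}r_{\nu i}^{2|\beta|-4}(\partial^\beta k_{\nu i})^2 .$$

Summing over $i$, and then over the at most $C$ relevant indices $\nu$, proves (1). ∎

## 3. POLYNOMIAL MULTIPLIER FUNCTIONS.

From now on $f$ and $g$ are polynomials. We use the definition of [1], restricted to polynomials.

**Definition 1**

A polynomial vector $\mu$ is a *multiplier function* at $u^*$ if $\mu(u^*)=\lambda^*$ and if, at $(u^*,\lambda^*)$,

$$(g_uL_{uu}+g_ug_u^T\mu_u)y=0\quad\text{whenever } g_uy=0\text{ and }y^TL_{uu}y=0. \tag{4}$$

Condition (4) holds automatically at a nonsingular point.

The following notation allows us to treat several solutions at once.

**Definition 2**

Let $Z=\{z_1,\dots,z_s\}\subset B$. Fix a linear form $t(u)$ that is injective on $Z$. Let $\ell_k(u)$ be the Lagrange interpolation polynomials in the variable $t(u)$, so that $\ell_k(z_j)=\delta_{kj}$. Put

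$$\Delta_Z(u)=\sum_k\ell_k(u)^2|u-z_k|^2 .$$

If $Z=\{u^*\}$, then $\ell_1=1$ and $\Delta_Z=|u-u^*|^2$.

All our upper bounds come from the first theorem.

**Theorem 1**

Let $F$ be smooth and nonnegative on $D_3$, with $F=0$ on $Z$ and $\|F\|_6\le A$. Let $N\ge1$ be an integer. Let $P$ be a polynomial of degree at most $N$ such that $P$ and $P_u$ vanish on $Z$ and $|P-F|\le AN^{-4}$ on $D_2$. Then

$$P+CAN^{-4}\in Q_{CN}\qquad\text{and}\qquad P+CAN^{-2}\Delta_Z\in Q_{CN}.$$

The constant depends only on $n$, $Z$ and the form $t$. If $Z$ is a single point, it depends only on $n$.

Proof: By homogeneity we may assume that $A=1$. Multiply $F$ by the square of a fixed cutoff function that equals $1$ on $D_2$ and is supported inside $D_3$, and apply Lemma 5 to a fixed multiple of the product. By Dini's theorem, finitely many of the resulting functions form a vector $h$ with

$$0\le F-|h|^2\le N^{-4}\quad\text{on }D_2 .$$

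In particular, $h=0$ on $Z$. Let $R$ be the diagonal matrix of the corresponding weights. Since the weights are at most $1$, the estimate (1) gives

$$|R^{-2}h|\le C,\qquad\|h\|_{2,D_2}\le C,\qquad\|R^2h\|_{4,D_2}\le C .$$

Define the polynomial vector

$$p=J_Nh-\sum_k(J_Nh)(z_k)\,\ell_k .$$

It vanishes on $Z$, and

$$p-h=(J_Nh-h)-\sum_k(J_Nh-h)(z_k)\,\ell_k .$$

The operator $J_N$ commutes with $R$. Applying Lemma 3 i) to $h$ and to $R^2h$, we get on $D_2$

$$|p-h|\le CN^{-2},\qquad|R^2(p-h)|\le CN^{-4}.$$

The weights cancel in the cross term:

$$\big||p|^2-|h|^2\big|\le2\,|R^{-2}h|\,|R^2(p-h)|+|p-h|^2\le CN^{-4}.$$

Thus $e=P-|p|^2$ is a polynomial of degree at most $CN$, and $|e|\le CN^{-4}$ on $D_2$. Lemma 4 gives the first assertion.

For the second, note that $e$ and $e_u$ vanish on $Z$. For each $k$, therefore,

$$e(u)=\sum_{i,j}E^k_{ij}(u)(u-z_k)_i(u-z_k)_j,$$

where

$$E^k_{ij}(u)=\int_0^1(1-\tau)\,\partial_i\partial_je\big(z_k+\tau(u-z_k)\big)\,d\tau .$$

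These polynomials have degree at most $CN$. By Lemma 3 iii), they are bounded by $CN^{-2}$ on $D_1$.

As polynomials in $t$, the $\ell_k$ add up to $1$ and so have no common complex zero. Hence there are fixed polynomials $\psi_k$ with $\sum_k\psi_k\ell_k^2=1$. With $a_{ki}=\ell_k\cdot(u-z_k)_i$ we obtain

$$e=\sum_{k,i,j}\psi_kE^k_{ij}\,a_{ki}a_{kj}.$$

Choose $\eta\le CN^{-2}$ that bounds all the coefficients $\psi_kE^k_{ij}$ on $D_1$. Apply to each term the identity

$$Eab+\eta(a^2+b^2)=\tfrac14(2\eta+E)(a+b)^2+\tfrac14(2\eta-E)(a-b)^2 .$$

By Lemma 4, the right-hand side lies in $Q_{CN}$. Summation gives $e+2n\eta\Delta_Z\in Q_{CN}$, and adding $|p|^2$ completes the proof. ∎

We first apply this to nonsingular problems and an arbitrary multiplier function.

**Theorem 2**

Let $u^*\in B$ be nonsingular and the only minimizer of $f$ on $M\cap D_3$. Let $\mu$ be any polynomial multiplier function. Then there is a $c_0$ such that, for $c>c_0$, the number $\gamma(c)$ of Lemma 1 is positive and

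$$H(u,c)-f^*-\tfrac12\gamma(c)|u-u^*|^2\in Q_k$$

for some

$$k\le C\Big(\deg H+\sqrt{\|H(\cdot,c)-f^*\|_6/\gamma(c)}\Big).$$

The constant $C$ depends only on $n$.

Proof: Take $c_0$ from Lemma 1, and put $\gamma=\gamma(c)$ and $A=\|H(\cdot,c)-f^*\|_6$. Evaluation at a corner of $D_3$ shows that $\gamma\le A$.

The polynomial $F=H-f^*-\gamma|u-u^*|^2$ is nonnegative on $D_3$, vanishes with its gradient at $u^*$, and satisfies $\|F\|_6\le CA$. Apply Theorem 1 with $P=F$ and $Z=\{u^*\}$. It suffices to take the least $N\ge\deg H$ for which $CAN^{-2}\le\gamma/2$. ∎

Every nonsingular point is a strict local minimizer, so the hypothesis on $D_3$ can always be met by a translation and a change of scale. The conclusion implies $H_{uu}(u^*,c)>0$. This matrix depends only on the quadratic Taylor polynomials of $f$, $g$ and $\mu$. Theorem 2 therefore contains [1, Theorem 2], also for data that are not polynomial.

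By choosing the multiplier function we can remove the ball, take $c_0=0$, and measure the degree by the conditioning of the original problem. Singular problems are now included. Any compact feasible set can be placed in $B$ by a change of scale.

**Theorem 3**

Let $\emptyset\ne M\subset B$, and let $g_u$ have rank $m$ on $M$. There is a constant $C$, depending only on $g$, with the following property.

Let $u^*$ be a global minimizer of $f$ on $M$, and let $\gamma\ge0$ satisfy

$$f(u)-f^*\ge\gamma|u-u^*|^2\quad\text{on }M.$$

Put $A=\gamma+\|f-f^*\|_7$ and $d=\max\{2,\deg f\}$. Then the following statements hold for every $r\ge Cd$.

i) There is a multiplier function $\mu$ of degree at most $r$ such that, for all $c\ge0$, we have $H_{uu}(u^*,c)\ge2\gamma I_n$ and

$$H(u,c)-f^*-(\gamma-CAr^{-2})|u-u^*|^2$$

is a sum of squares.

ii) There is a polynomial vector $\tilde\mu$ of degree at most $r$, not necessarily a multiplier function, such that

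$$f+\tilde\mu^Tg-f^*+CAr^{-4}$$

is a sum of squares.

Proof: Apply Lemma 2 to $\varphi=f-f^*-\gamma|u-u^*|^2$. This gives a smooth $\mu_1$ with $\mu_1(u^*)=\lambda^*$, and a function $F=\varphi+\mu_1^Tg\ge0$ on $D_3$, with $\|\mu_1\|_6+\|F\|_6\le CA$.

Let $N\ge d$. Let $\mu_2$ be the sum of $J_N\mu_1$ and the first order Taylor polynomial of $\mu_1-J_N\mu_1$ at $u^*$. Then $\mu_2$ and $\mu_1$ have the same value and derivative at $u^*$. By Lemma 3 i) and ii), $|\mu_2-\mu_1|\le CAN^{-4}$ on $D_2$.

The polynomial $P=\varphi+\mu_2^Tg$ has degree at most $CN$ and vanishes with its gradient at $u^*$. It satisfies $|P-F|\le CAN^{-4}$ on $D_2$. Theorem 1, with $A$ and $N$ enlarged by constant factors, gives

$$P+CAN^{-2}|u-u^*|^2=\sigma_0+\sigma_1(1-|u|^2), \tag{5}$$

with sums of squares of degree at most $CN$. Evaluation at $u^*\in B$ gives $\sigma_1(u^*)=0$. Since $\sigma_1\ge0$, its gradient also vanishes there.

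Schmüdgen's theorem [23], applied to the inequalities $\pm g\ge0$, states that a polynomial which is positive on the compact set $M$ is a sum of squares modulo the ideal generated by the components of $g$. We may therefore fix a sum of squares $\sigma$ and a polynomial vector $\nu$, depending only on $g$, with

$$1-|u|^2=\sigma+\nu^Tg .$$

Put $\mu=\mu_2-\sigma_1\nu$. Then $\deg\mu\le CN$, and (5) becomes

$$H(u,c)-f^*-(\gamma-CAN^{-2})|u-u^*|^2=\sigma_0+\sigma_1\sigma+c\,g^Tg .$$

For $r\ge Cd$ we can choose $N\ge d$ comparable to $r$ so that $\deg\mu\le r$. This proves the identity in i).

Next, $\mu-\mu_1=O(|u-u^*|^2)$. Hence $\mu(u^*)=\lambda^*$, and

$$H(u,0)-f^*-\gamma|u-u^*|^2=F(u)+O(|u-u^*|^3).$$

Since $F$ has a minimum at $u^*$, we get

$$H_{uu}(u^*,c)\ge H_{uu}(u^*,0)=L_{uu}+\mu_u^Tg_u+g_u^T\mu_u\ge2\gamma I_n .$$

To verify (4), let $g_uy=0$ and $y^TL_{uu}y=0$. Then $y^TH_{uu}(u^*,0)y=0$, and semidefiniteness gives $L_{uu}y+g_u^T\mu_uy=0$. Multiplication by $g_u$ gives (4).

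For ii), use the first assertion of Theorem 1 in place of (5), eliminate $1-|u|^2$ in the same way, and add the sum of squares $\gamma|u-u^*|^2$. ∎

**Corollary**

Under the assumptions of Theorem 3, let $\gamma>0$ and put $\kappa=A/\gamma$. There is a multiplier function of degree at most $C(d+\sqrt\kappa)$ such that

$$H(u,c)-f^*-\tfrac12\gamma|u-u^*|^2$$

is a sum of squares for all $c\ge0$.

Proof: In Theorem 3 i), take the least admissible $r$ with $CAr^{-2}\le\gamma/2$. ∎

By Lemma 1, a positive $\gamma$ exists whenever the global solution is unique and nonsingular. Uniqueness can be dropped if the constant is allowed to depend on the solutions.

**Theorem 4**

Let $g$ be as in Theorem 3. Suppose that the set $Z$ of global solutions is finite, and that $f-f^*\ge\gamma\,\mathrm{dist}(u,Z)^2$ on $M$, with $\gamma>0$. Define $A$ and $d$ as in Theorem 3.

Then there is a polynomial vector $\mu$ of degree at most $C(d+\sqrt{A/\gamma})$ such that $H(u,c)-f^*$ is a sum of squares for all $c\ge0$. It is a multiplier function at every point of $Z$. The constant depends only on $g$ and $Z$.

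Proof: For each $j$, every term of $\Delta_Z$ is at most $C|u-z_j|^2$ on $D_3$, because $\ell_k(z_j)=0$ for $k\ne j$. Hence $\Delta_Z\le C_2\,\mathrm{dist}(u,Z)^2$ on $D_3$, for some $C_2\ge1$.

Apply Lemma 2 to $\varphi=f-f^*-(\gamma/C_2)\Delta_Z$, and put

$$\mu_2=J_N\mu_1+\sum_k(\mu_1-J_N\mu_1)(z_k)\,\ell_k,\qquad P=\varphi+\mu_2^Tg .$$

As before, $P$ and its gradient vanish on $Z$, and Theorem 1 gives $P+CAN^{-2}\Delta_Z\in Q_{CN}$. Choose the least $N\ge d$ with $CAN^{-2}\le\gamma/C_2$. Since $\Delta_Z$ is a sum of squares, we get $f-f^*+\mu_2^Tg\in Q_{CN}$. Eliminating $1-|u|^2$ gives the identity.

Every point of $Z$ now minimizes $H(\cdot,0)$. Stationarity and the rank assumption show that $\mu$ equals the Lagrange multiplier there. Condition (4) follows from semidefiniteness, as in Theorem 3. ∎

The growth assumption of Theorem 4 holds for some $\gamma>0$ whenever all global solutions are nonsingular.

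## 4. EXAMPLES.

**Example 1**

This example shows that the exponents in Section 3 are optimal. Let $n\ge5$, and take

$$g(u)=4|u|^2-1,\qquad u^*=(0,\dots,0,\tfrac12),\qquad f_\gamma(u)=q(u_1,\dots,u_4)+\gamma|u-u^*|^2,$$

where

$$q=u_4^4+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_1u_2u_3u_4 .$$

Choi and Lam [24] proved that $q$ is nonnegative and is not a sum of squares. Thus $f^*=0$ and $\lambda^*=0$. For $\gamma>0$ the solution is unique and nonsingular.

**Theorem 5**

There is a constant $b>0$ with the following property. Let $\gamma,\varepsilon\ge0$ and $N\ge1$. If $f_\gamma+\varepsilon$ agrees on $M$ with a sum of squares of polynomials of degree at most $N$, then

$$\gamma N^2+\varepsilon N^4\ge b .$$

Proof: Put $\beta=\gamma N^2+\varepsilon N^4$. We may assume that $\beta\le1$. Let $f_\gamma+\varepsilon=|p|^2$ on $M$, where $p$ is a polynomial vector of degree at most $N$. For $x\in R^4$ define the smooth map

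$$u(x)=\tfrac12\Big(\frac{\sin|x|}{|x|}\,x,\ 0,\dots,0,\ \cos|x|\Big)\in M .$$

For a unit vector $v$, the function $T(t)=p(u(tv))$ is a vector trigonometric polynomial of degree at most $N$. For all real $t$,

$$|T(t)|^2\le Ct^4+\gamma t^2+\varepsilon\le C(t^2+N^{-2})^2 .$$

Let $K$ be a Schwartz function on $R$ whose Fourier transform equals $1$ on $[-1,1]$. Then $T(t)=\int T(t-s)NK(Ns)\,ds$. Consequently, for $|t|\le1/N$,

$$|T'''(t)|\le C\int(s^2+N^{-2})\,N^4|K'''(Ns)|\,ds\le CN .$$

Let $a(x)$ be the quadratic Taylor polynomial of $p(u(x))$ at $0$. The last estimate gives

$$|p(u(x))-a(x)|\le CN|x|^3\qquad\text{for }|x|\le1/N .$$

For $0<\eta\le1$ and $|y|\le1$, put

$$\hat p(y)=4(N/\eta)^2\,p(u(\eta y/N)),\qquad \hat a(y)=4(N/\eta)^2\,a(\eta y/N).$$

Then

$$|\hat p-\hat a|\le C\eta,\qquad\big||\hat p|^2-q\big|\le C(\eta^2+\beta\eta^{-4}).$$

If $\beta\le\eta^5$, it follows that $\big||\hat a|^2-q\big|\le C\eta$ on the unit ball, with an absolute constant $C$. But $|\hat a|^2$ is a sum of squares of degree at most $4$. These form a closed cone that does not contain $q$. This is a contradiction for a sufficiently small fixed $\eta$, so we can take $b=\eta^5$. ∎

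Now let $0\le\gamma\le1$, so that $A\le C$. If $\deg\mu\le r$, then the squares in any representation of $H+\varepsilon$ are squares of polynomials of degree at most $r+2$. Restricting to $M$, we obtain the following for every choice of $\mu$ and $c$.

- For $\gamma>0$, an exact identity requires $r+2\ge\sqrt{b/\gamma}$. So the order $\sqrt\kappa$ in the Corollary is optimal, and so is the term $r^{-2}$ in Theorem 3 i).
- For $\gamma=0$, the additive error is at least $b(r+2)^{-4}$. So the order in Theorem 3 ii) is optimal, and a singular problem may have no exact identity of any degree.

The square root in Theorem 2 is optimal as well. Take $\mu=0$ and $c=1$, so that $\gamma(1)\ge\gamma$ and $\|H\|_6\le C$. Since $1-|u|^2=3/4$ on $M$, an identity in $Q_k$ restricts to a sum of squares on $M$. Theorem 5 then forces $k\ge2\sqrt{b/\gamma}$.

**Example 2**

As in [1], inequality constraints can be handled by slack variables. Let

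$$X=\{u: a_i(u)\ge0,\ i=1,\dots,m\}$$

be nonempty and compact, with polynomial $a_i$. Assume that the gradients of the active constraints are linearly independent at every point of $X$. After scaling, the constraints $a_i(u)-s_i^2=0$ satisfy the assumptions of Theorem 3.

Modulo these constraints, a polynomial in $(u,s)$ has a unique form $p=\sum_Ip_I(u)\prod_{i\in I}s_i$, where $I$ runs over the subsets of $\{1,\dots,m\}$. The part of $p^2$ that is free of $s$ is $\sum_Ip_I^2\prod_{i\in I}a_i$. For each polynomial $f$ and all large $r$, Theorem 3 ii) therefore gives

$$f-\min_Xf+\varepsilon_r=\sum_I\sigma_I\prod_{i\in I}a_i,\qquad \varepsilon_r=O(r^{-4}),$$

with sums of squares $\sigma_I$ of degree $O(r)$. For the ball, the simplex and the cube, the rate obtained in [13] and [14] is $O(r^{-2})$.

## 5. ALGORITHMS AND COMPUTATIONAL ASPECTS.

The proofs above use $u^*$ to construct $\mu$. A multiplier function can nevertheless be computed without knowledge of $u^*$, $\lambda^*$ or $f^*$, by the program of [8]:

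a) Choose a degree $r$.

b) Maximize $t$ over real $t$ and polynomial vectors $\mu$ of degree at most $r$, subject to $f+\mu^Tg-t$ being a sum of squares. Denote the supremum by $t_r$.

c) Form $H(u,c)$ from an optimal $\mu$, if one exists, and any $c>0$.

Step b) is a semidefinite program, since the degrees of the squares are bounded in advance.

**Theorem 6**

Under the assumptions of Theorem 3,

$$0\le f^*-t_r\le CAr^{-4}\qquad\text{for } r\ge Cd .$$

If $\gamma>0$ and $r\ge C(d+\sqrt\kappa)$, then $t_r=f^*$ and the supremum is attained. In that case every optimal $\mu$ is a multiplier function. For every $c>0$, the point $u^*$ is then the only global minimizer of $H(\cdot,c)$ on $R^n$, and $H_{uu}(u^*,c)>0$.

Proof: Evaluation at $u^*$ gives $t_r\le f^*$. The lower bounds and the attainment follow from Theorem 3 ii) and the Corollary.

Let $\gamma>0$, let $r$ be as stated, and let $\mu$ be optimal. Then $H(u,c)\ge f^*+c|g(u)|^2$ everywhere, and $H=f$ on $M$. So $u^*$ is the only global minimizer for $c>0$. Stationarity and the rank assumption give $\mu(u^*)=\lambda^*$.

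Theorem 3 i) shows that $y^TL_{uu}y\ge2\gamma|y|^2$ whenever $g_uy=0$, so (4) holds trivially. Finally,

$$H_{uu}(u^*,c)=H_{uu}(u^*,0)+2cg_u^Tg_u$$

is a sum of two semidefinite matrices. A null vector $y$ must satisfy both $g_uy=0$ and $y^TL_{uu}y=0$, and hence $y=0$. ∎

For fixed $g$ and $d$, a Gram matrix of order $O(1+\kappa^{n/2})$ is thus sufficient for an exact solution when $\gamma>0$. In general, order $O(1+(A/\varepsilon)^{n/4})$ is sufficient for accuracy $\varepsilon$. These are bounds on the size of the program. We make no claim about bit complexity, or about optimality of the exponents for $n\le4$.
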